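# PAC Policy Search with Rich Observations and Few Ties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning with rich observations and few hidden states when the learner receives only a class of policies, one of which is optimal. This is known to take exponentially many episodes, even with deterministic hidden dynamics. We show that, for such dynamics, the exponential cost is entirely due to near-ties between actions. Our algorithm replaces the number of action sequences by the product, along a path, of the expected numbers of near-optimal actions. It therefore needs polynomially many episodes whenever immediate reward differences have bounded density, or when there is an action gap and ties are broken in a fixed order. It uses no value functions, decoders or exploratory distribution. Determinism is essential: with a random start state, even tie-free problems need superpolynomially many episodes. We prove upper and lower bounds for that case which, for small gaps, agree in the leading constant of the exponent.

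## 1 Introduction

Many successful reinforcement learning methods search over policies without representing a value function. Theory suggests that such methods cannot explore. Krishnamurthy, Agarwal and Langford [1] exhibit a combination lock with two hidden states per level, $K$ actions and horizon $H$, on which a class containing an optimal policy still leaves the learner needing $\Omega(K^H)$ episodes. Their algorithm, LSVEE, accordingly assumes a class that contains $Q^\star$. What makes the lock hard?

The usual answer is that its reward comes late. But the lock has a second feature. After one mistake all actions are equally good, and the optimal policy in the class uses this freedom to keep reciting the password. Its behavior thus says nothing about whether the agent is on track. This takes a coincidence, since exact ties are unusual when rewards vary with a rich observation. Is a policy class enough when ties are rare?

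We answer this question in the model of [1]. Our contributions are:

1. An algorithm for deterministic hidden dynamics that needs only an optimal policy in the class. Its sample complexity is a polynomial times a *tie count* $C_\gamma\in[1,K^H]$. The tie count is constant under a condition on immediate rewards alone, with no action gap. Lower bounds show that the dependence on it is necessary.

2. A proof that this fails once the start state is random. With all transitions deterministic, and a best action that always leads by a small gap $\gamma$, roughly $\exp\sqrt{2H\log K\log(1/\gamma)}$ episodes are necessary. Roughly that many suffice for arbitrary stochastic transitions.

For value-based learning, the determinism assumed in [1] turned out to be statistically unnecessary [2]. For policy search, it separates polynomial from superpolynomial sample complexity.

## 2 The Model

Throughout, $H,K\ge2$, the action set $\mathcal A$ has size $K$, and logarithms are natural.

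### 2.1 Basic Definitions

Hidden states lie in levels $\mathcal S_1,\dots,\mathcal S_H$, each of size at most $M$. An episode begins at $s_1\sim\Gamma_1$. In state $s_h$, a fresh pair $(x_h,r_h)\in\mathcal X\times[0,1]^K$ is drawn from $D_{s_h}$. The learner sees $x_h$, chooses $a_h$ and sees $r_h(a_h)$. The process then moves to $s_{h+1}\sim\Gamma(s_h,a_h)$. Under any behavior, $\sum_h r_h(a_h)\le1$ almost surely. We discard unreachable states.

With $V^\star=0$ after level $H$, define
$$Q^\star_s(x,a)=\mathbb E[r(a)\mid s,x]+\mathbb E_{s'\sim\Gamma(s,a)}V^\star(s'),\qquad V^\star(s)=\mathbb E_{x\sim D_s}\max_aQ^\star_s(x,a).$$
A reactive policy $\pi:\mathcal X\to\mathcal A$ has value $V(s,\pi)$ from state $s$. A policy is $\epsilon$-optimal if its expected return is at least $\mathbb E_{s\sim\Gamma_1}V^\star(s)-\epsilon$.

### 2.2 Main Assumptions

**Assumption 1** (*Policy realizability*). The learner is given a class $\Pi$ of $N$ reactive policies. Some $\pi^\star\in\Pi$ satisfies $\pi^\star(x)\in\arg\max_aQ^\star_s(x,a)$ for every state $s$ and $D_s$-almost every $x$.

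The two value-function assumptions of [1] imply this one. It does not require that the observation determine $Q^\star$, or that different states look different.

We allow the learner to know how $\pi^\star$ resolves ties. A *tie-breaker* is a known function $b:\mathcal A\to[0,1]$ such that $\pi^\star(x)$ also maximizes $Q^\star_s(x,a)+b(a)$. The choice $b=0$ is always valid, and is meant unless another is specified. Define the gap
$$G_s(x,a)=\max_{a'}\big(Q^\star_s(x,a')+b(a')\big)-Q^\star_s(x,a)-b(a).$$

**Definition 1** (*Tie count*). For $\gamma\in(0,1]$, let
$$\kappa_\gamma(s)=\mathbb E_{x\sim D_s}\big|\{a:G_s(x,a)<\gamma\}\big|,\qquad C_\gamma=\max_{s_1,\dots,s_H}\ \prod_{h=1}^H\kappa_\gamma(s_h),$$
where the maximum is over state sequences that can occur in an episode.

Always $1\le C_\gamma\le K^H$. The lock of [1] attains $K^H$ when $\gamma$ exceeds its reward advantage, and at least $K^{H-1}$ for every $\gamma$. Two natural families lie at the other extreme.

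**Example 1** (*Rewards that vary with the observation*). Suppose that for every $s$ and $a\ne a'$, the variable $\mathbb E[r(a)-r(a')\mid s,x]$ has density at most $\beta$ when $x\sim D_s$. It differs from $Q^\star_s(x,a)-Q^\star_s(x,a')$ by a constant. Each pair of actions is therefore within $\gamma$ with probability at most $2\beta\gamma$, and $\kappa_\gamma(s)\le1+K^2\beta\gamma$. Taking $\gamma=1/(\beta K^2H)$ gives $C_\gamma\le e$.

**Example 2** (*Ties broken in order*). Number the actions $1,\dots,K$. Suppose every non-optimal action loses at least $\Delta\in(0,1]$, and $\pi^\star(x)$ is always the smallest optimal action. Any number of exact ties may occur. With $b(a)=\Delta(K-a)/K$, every action other than $\pi^\star(x)$ has gap at least $\Delta/K$, so $C_{\Delta/K}=1$. In particular, given a gap, this covers the greedy policies of the value class in [1], with ties broken by index.

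Our main theorem also keeps the last assumption of [1].

**Assumption 2** (*Deterministic hidden dynamics*). The distributions $\Gamma_1$ and $\Gamma(s,a)$ are point masses.

Two lower bounds justify these choices. Both apply to randomized learners that may output any policy, and both are proved in Appendix A. The first shows that even infrequent near-ties compound over the horizon.

**Proposition 1.** *Let $\rho\in(0,1]$ and $\gamma=1/(2H+1)$. There is a family of instances with $K=3$, $M\le H+1$ and a common class of size $2^H$, satisfying Assumptions 1 and 2, with $\kappa_\gamma(s)\le1+2\rho$ at every state. Any learner that finds a $\gamma/4$-optimal policy with probability at least $1/2$ on each of them needs at least $2^{\lfloor\rho H\rfloor-3}-1$ episodes.*

The second shows that without Assumption 2, removing all near-ties is not enough.

**Theorem 1** (*A random start is hard*). *Let $0<\gamma\le1/(8KH^2)$. There is a family of instances with $M\le H^2$ and a common class of size $K^H$, satisfying Assumption 1 and $C_\gamma=1$. In each, all transitions are deterministic, distinct states emit disjoint sets of observations, and the start state is random. Any learner that finds a $1/20$-optimal policy with probability at least $1/2$ on each of them needs at least*
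$$\gamma^4\exp\sqrt{2H\log K\,\log\frac1{8H^2\gamma}}\;-\;1$$
*episodes.*

### 2.3 Connections to Other Models and Techniques

**Value functions and decoders.** Polynomial guarantees with few hidden states are known given a class containing $Q^\star$ [1, 2], classes containing both $\pi^\star$ and $V^\star$ [2, 3], or a class that decodes the state [4]. We dispense with these classes and pay for near-ties instead.

**Policy search.** With only a policy class, known online guarantees are exponential in the rank of the dynamics [5], or restrict the combinatorial structure of the class [6, 7]. Krishnamurthy, Li and Sekhari [8] handle arbitrary classes in Block MDPs, but use both a simulator and an exploratory reset distribution. Assumption 2 lets our learner revisit a hidden state, but it must discover the useful states itself.

**Error amplification.** The closest work to Theorem 1 is that of Li [9], who proves an $\exp(\Theta(\sqrt H))$ rate for realizable policy learning from an exploratory reset distribution with pushforward coverage. His lower bound cuts the horizon into blocks and cancels each block's signal at a smaller scale. Ours has the same architecture. It must also keep a strict gap at every state and use no random transitions, which it does through a selection effect.

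**Gaps and near-optimal actions.** The benefit of rare near-ties was studied by Farahmand [10], and effective branching factors govern optimistic planning [11, 12]. Du et al. [13] combine a gap with recursive checks for distribution shift to learn a linear $Q^\star$ under a low-variance condition.

**Techniques.** Descending until a test passes, and then eliminating hypotheses, comes from [1, 13]. We also use trajectory importance weighting [14, 15], sampling from a normalized pointwise maximum [16, 17], and pairwise tournaments [18].

## 3 The Result

### 3.1 The Algorithm

Under Assumption 2, a sequence of actions $p$, called a path, determines a state that we also write as $p$. We write $p\circ a$ for its extension by $a$, and $\varnothing$ for the empty path. The algorithm receives $\gamma$ and a bound $C\ge C_\gamma$, and maintains a set $\mathcal L\subseteq\Pi$ of surviving policies. For a sufficiently large absolute constant $c$, put
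$$\ell=c\log\frac{CMKHN}{\gamma\epsilon\delta},\qquad \eta=\frac{\gamma}{8KH},\qquad n_{\rm probe}=\lceil KH^2\ell\rceil,\qquad n_{\rm train}=\lceil5K\ell/\eta^2\rceil .$$

**Probing.** To *probe* $q$ with $n$ samples, execute $q\circ a$ in $n$ fresh episodes for each action $a$. Record the observations $x_i$ seen at $q$ and the rewards $r_i$ received for $a$. For every policy, compute
$$\hat P(a,\pi)=\frac1n\sum_i\mathbf 1[\pi(x_i)=a],\qquad \hat R(a,\pi)=\frac1n\sum_i\mathbf 1[\pi(x_i)=a]\,r_i .$$
Their expectations $P_q(a,\pi)$ and $R_q(a,\pi)$ satisfy
$$V(q,\pi)=\sum_a\big[R_q(a,\pi)+P_q(a,\pi)\,V(q\circ a,\pi)\big].\tag{1}$$

**Algorithm 1: Walk$(p)$**

1. Set $q=p$ and $S=1$. For all $\pi\in\mathcal L$, set $W(\pi)=1$ and $Z(\pi)=0$.
2. While $|q|<H$:
   - Probe $q$ with $n_{\rm probe}$ samples. Let $u(a)=\max_{\pi\in\mathcal L}\hat P(a,\pi)$ and $w=\max\{1,\sum_au(a)\}$.
   - Set $S\leftarrow Sw$. If $S>21C$, stop with an *alarm* and report the list of paths probed in this walk.
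   - Draw $a$ from any distribution $\nu$ with $\nu\ge u/w$ pointwise.
   - For all $\pi\in\mathcal L$, add $W(\pi)\hat R(a,\pi)/\nu(a)$ to $Z(\pi)$, and then multiply $W(\pi)$ by $\hat P(a,\pi)/\nu(a)$.
   - Set $q\leftarrow q\circ a$.

**Evaluation.** Evaluate$(p,\zeta)$ runs $\lceil336C\ell(\zeta^{-2}+K\zeta^{-1})\rceil$ independent walks from $p$. If some walk raises an alarm, it reports that walk's list. Otherwise it returns the averages $\hat V(p,\pi)$ of $Z(\pi)$, together with $\hat v(p)=\min\{1,\max_{\pi\in\mathcal L}\hat V(p,\pi)\}$.

**Training.** Given $\hat v(q\circ a)$ for all $a$, Train$(q)$ probes $q$ with $n_{\rm train}$ samples and computes
$$\hat J(\pi)=\sum_a\Big[\hat R(a,\pi)+\hat P(a,\pi)\big(\hat v(q\circ a)+b(a)\big)\Big].$$
It removes from $\mathcal L$ every $\pi$ with $\hat J(\pi)<\max_{\pi'\in\mathcal L}\hat J(\pi')-4\eta$.

**Algorithm 2: Main loop**

Set $\mathcal L=\Pi$ and repeat the following round at most $MH+1$ times.

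1. Run Evaluate$(\varnothing,\epsilon/2)$. If there is no alarm, output a maximizer of $\hat V(\varnothing,\pi)$ over $\mathcal L$. Otherwise let $\mathcal P$ be the reported list.
2. Run Evaluate$(q\circ a,\eta)$ for all $q\in\mathcal P$ and $a\in\mathcal A$. If any call raises an alarm, replace $\mathcal P$ by that call's list and repeat this step.
3. Run Train$(q)$ for each $q\in\mathcal P$.

**Intuition.** The difficulty in policy search is that an imperfect policy at later levels biases the training signal at earlier ones, and this bias can grow at every level. We avoid rolling out any single policy. Instead we evaluate all survivors at once and take the maximum, which equals $V^\star$ as long as $\pi^\star$ survives.

The cost of doing so is the product along the walk of the *widths* $\sum_a\max_{\pi\in\mathcal L}P_q(a,\pi)$. Initially this may be $K^H$. Training a state reduces its width to about $\kappa_\gamma$, and the remaining errors affect only the variance of later estimates. A walk whose product is too large must contain an untrained state, so an alarm tells us where to train next.

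### 3.2 The PAC Guarantee

**Theorem 2** (*PAC bound*). *Suppose Assumptions 1 and 2 hold, and $C\ge C_\gamma$ for the given tie-breaker. For any $\epsilon,\delta\in(0,1)$, Algorithm 2 outputs an $\epsilon$-optimal policy in $\Pi$ with probability at least $1-\delta$. The number of episodes is*
$$O\left(CM\left(\frac{K^5H^8}{\gamma^2}+\frac{K^3H^4}{\epsilon^2}\right)\log^2\frac{CMKHN}{\gamma\epsilon\delta}\right).$$

The proof is in Appendix B. In Example 1 the bound is $\mathrm{poly}(M,K,H,\beta,1/\epsilon,\log(N/\delta))$. In Example 2 it is the same with $1/\Delta$ in place of $\beta$. Thus, given a gap, one can discard the predictors of [1] and keep only their greedy policies.

The polynomial is not optimized, but the following features are necessary.

1. **Linear dependence on $C$.** Take the lock of [1, Proposition 1] with length $j$ and halve its rewards. Precede it by $H-j$ single-state levels that pay $\gamma\le1/(2H)$ for action 1. Then $C_\gamma\le K^j$, and $\Omega(K^j/\epsilon^2)$ episodes are needed.

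2. **The product over levels.** If $\kappa_\gamma\le1+2\rho$ everywhere, then $C_\gamma\le e^{2\rho H}$. Together with Proposition 1, and with the other parameters polynomial in $H$, the worst-case sample complexity is polynomial exactly when $\rho=O(\log H/H)$.

### 3.3 Stochastic Transitions

Theorem 1 uses only a random start. The next result, proved in Appendix C, shows that arbitrary stochastic transitions cost little more.

**Theorem 3.** *Suppose Assumption 1 holds and $C_\gamma=1$ for the given tie-breaker, with arbitrary $\Gamma_1$ and $\Gamma$. An $\epsilon$-optimal policy in $\Pi$ can be found with probability at least $1-\delta$ using*
$$\tilde O\left(\frac{\mathrm{poly}(M,K,H,1/\gamma)\,\log(N/\delta)}{\epsilon}\;\exp\sqrt{2H\log K\,\log\frac{100MH}{\gamma}}\right)$$
*episodes.*

To compare the bounds, fix $K$ and take $M=H^2$, $N=K^H$, $\epsilon=1/20$ and $\delta=1/2$. At $\gamma=H^{-3}$, tie-free problems take $\mathrm{poly}(H)$ episodes under Assumption 2 and $\exp(\Theta(\sqrt{H\log H}))$ without it. When $\log H\ll\log(1/\gamma)\ll H$, the minimax number of episodes without Assumption 2 is
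$$\exp\Big((1+o(1))\sqrt{2H\log K\log(1/\gamma)}\Big).$$

## 4 Discussion

With deterministic hidden dynamics, a policy class supports global exploration, and the only exponential cost comes from states where the choice of action hardly matters. Stochastic dynamics add a second obstacle, in which rare states mask the signal from common ones. Two questions remain open.

1. Can Theorem 2 be achieved with a classification oracle? Our algorithms enumerate $\Pi$.
2. Does a bound like Theorem 3 hold for every bounded $C_\gamma$? Our proof for stochastic transitions needs a strict gap.

## A The Lower Bounds

In both proofs the instance is indexed by a uniformly random password $\theta$. Given a learner that uses $T$ episodes, we append one more episode in which its output policy is run.

### A.1 Proof of Proposition 1

Let $\mathcal A=\{0,1,2\}$, $\theta\in\{1,2\}^H$ and $d=\lfloor\rho H\rfloor$. In every state at level $h$, the observation is $(h,z)$ with $z\sim\mathrm{Ber}(\rho)$. Action 0 pays $2\gamma$ when $z=0$. The only other reward is a final bonus of $\gamma$, paid if at least $d$ actions were nonzero and every nonzero $a_h$ equaled $\theta_h$. The hidden state counts correct nonzero actions or records a failure, so $M\le H+1$.

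Let $\pi_\theta$ play $0$ when $z=0$ and $\theta_h$ when $z=1$. Any strategy can be copied from one state to another at the same level, changing only the bonus. Hence optimal values within a level differ by at most $\gamma$, are nondecreasing in the count, and are lowest after a failure. It follows that action 0 leads by at least $\gamma$ when $z=0$, and that $\theta_h$ is optimal when $z=1$. So Assumption 1 holds for $\Pi=\{\pi_\theta\}$, and $\kappa_\gamma\le1+2\rho$.

The policy $\pi_\theta$ maximizes the non-bonus reward and earns the bonus with probability $\mathbb P[\mathrm{Bin}(H,\rho)\ge d]\ge1/2$. A $\gamma/4$-optimal policy therefore earns it with probability at least $1/4$. For a learner as in the statement, some episode earns it with probability at least $1/8$.

Now run the learner with the bonus removed. Its actions are then independent of $\theta$, so each episode meets the bonus condition with probability at most $2^{-d}$. The two runs coincide until the condition is first met. Thus $(T+1)2^{-d}\ge1/8$. ∎

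### A.2 The construction for Theorem 1

The agent faces a series of locks, and every mistake lowers a hidden balance. The balance is paid out when the agent leaves the game. We arrange that, among episodes leaving after a given lock, more mistakes select richer hidden types. The two effects cancel exactly.

**Parameters.** Let
$$B=\frac1{8H^2\gamma}\ge K,\qquad\lambda=\frac{\log B}{\log K}\ge1,\qquad k=\big\lfloor\sqrt{2H/\lambda}\big\rfloor-2,\qquad\sigma=\frac1{4H}.$$
The exponential in the theorem equals $B^{\sqrt{2H/\lambda}}$. If $k<2$, this is less than $B^4<\gamma^{-4}$ and there is nothing to prove. So assume $k\ge2$.

Divide the levels into consecutive locks of lengths $L_1,\dots,L_k$ with $L_j\ge\lceil(k-j)\lambda\rceil+1$. This is possible because these minimum lengths sum to at most $\lambda k(k-1)/2+2k\le\lambda(k+2)^2/2\le H$. Note that $K^{L_j}\ge B^{k-j}$.

**Types.** The start state carries a hidden type. Generation $0$ has one type, of weight $u_1=1$. For $1\le j<k$, generation $j$ has types $(j,1),\dots,(j,L_j)$, each of weight $w_j$, where
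$$w_j=\frac{\gamma}{\sigma-\gamma}\,u_j,\qquad u_{j+1}=(L_j-1)\,w_j.$$
The type is drawn with probability proportional to its weight. Since $\gamma/(\sigma-\gamma)\le1/(HB)$, generation $j$ has total weight at most $B^{-j}$. The total weight of all types thus lies in $[1,2]$.

**Dynamics.** Let $\theta\in[K]^H$. While the agent is in the game, the state holds the type, a balance $y$, and the number $m$ of mistakes in the current lock. Initially $y=1/2$ and $m=0$. At level $h$ of lock $j$, action $\theta_h$ changes neither. Any other action increments $m$ and then sets
$$y=c_j-\gamma m+o_j,\qquad c_j=\tfrac14-\gamma(L_1+\dots+L_{j-1}).$$
The offset $o_j$ is $\sigma i$ for a type $(j',i)$ with $j'\ge j$, and is $0$ for all other types.

After the last action of lock $j$, the agent *leaves* if any of the following holds:

- $m=0$;
- its generation is $j-1$;
- its type is $(j,m)$.

Otherwise $m$ is reset to zero and the next lock begins. Only generations $j-1$ and higher play lock $j$, so every type has left after lock $k$.

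**Rewards and observations.** Leaving at level $h$ pays $1/2$ with probability $2(y-\gamma(H-h))$, and $0$ otherwise. This is a valid probability because $1/4-\gamma h\le y\le1/2$. Afterwards the agent is in a single "out" state at each level, which pays $\gamma$ for action 1. There are no other rewards, so the return is at most 1.

For now, the observation shows only the level and whether the agent has left. Let $\pi_\theta$ play $\theta_h$ in the game and action 1 outside it, and let $\Pi=\{\pi_\theta\}$.

**Verification.** Every mistake lowers the balance by at least $\gamma$. This is clear for repeated mistakes within a lock. For the first mistake in lock 1, it follows from $o_1\le1/4$. For the first mistake in lock $j>1$, the previous balance is at least $c_j+o_{j-1}\ge c_j+o_j$.

By backward induction, the optimal value of every in-game state equals its balance, and every action other than that of $\pi_\theta$ loses at least $\gamma$. So Assumption 1 holds and $C_\gamma=1$.

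There are at most $H$ types. Given the type and the level, $(y,m)$ is determined by $m$ when $m\ge1$, and by the previous lock's mistake count when $m=0$. This leaves at most $H-1$ possibilities, so $M\le H(H-1)+1\le H^2$.

### A.3 Proof of Theorem 1

Fix the learner's random seed. Nothing informative is observed in an episode until the agent leaves. Before each episode, the learner therefore has a *plan* in $[K]^H$: the actions it will take while it remains in the game. The episode reveals only an *outcome*, consisting of the lock $J$ after which it leaves and the payment received then.

Let $m_j$ be the number of mistakes the plan makes in lock $j$. Let $j^\star$ be the first $j<k$ with $m_j=0$, or $k$ if there is none.

**Cancellation.** For $j<j^\star$, two groups leave after lock $j$. The first is what remains of generation $j-1$. It has weight $u_j$, because for $j\ge2$ exactly one type of that generation left earlier. Its balance is $c_j-\gamma m_j$. The second is the type $(j,m_j)$, with weight $w_j$ and balance $c_j-\gamma m_j+\sigma m_j$. The total weight is $u_j+w_j$, and the mean balance is
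$$c_j-\gamma m_j+\frac{w_j}{u_j+w_j}\,\sigma m_j=c_j .$$

The payment takes two values, so its mean determines its law. Hence the probability of each outcome with $J<j^\star$ depends on neither the plan nor $\theta$. Let $P_0$ be the law that assigns these probabilities to all outcomes with $J<k$, and its remaining mass to $J=k$ with payment $0$. The true outcome law is within total variation distance
$$\mathbb P[J\ge j^\star]\le\sum_{j\ge j^\star-1}B^{-j}\le2B^{1-j^\star}$$
of $P_0$. For a fixed plan and uniform $\theta$, the expectation of this bound is at most
$$2\sum_{j<k}K^{-L_j}B^{1-j}+2B^{1-k}\le2kB^{1-k}.$$

**Coupling.** Run a second copy of the learner, with the same seed, on outcomes drawn from $P_0$. Its plans are independent of $\theta$. Couple the outcomes of the two runs optimally for as long as their histories agree. They separate within $T+1$ episodes with probability at most $2k(T+1)B^{1-k}$.

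Let $E$ be the event that episode $T+1$ makes no mistake in lock 1. In the second run, $E$ has probability $K^{-L_1}\le B^{1-k}$. In the real run, therefore,
$$\mathbb P[E]\le3k(T+1)B^{1-k}.\tag{2}$$

**Disjoint observations.** We add random tags, as in [5, 6]. We may assume $T+1\le B^k$, since otherwise the bound below already holds. Fix an integer $n\ge20HB^{2k}$. As part of the instance, draw for each level a uniformly random injection of $\mathcal S_h\times[n]$ into $[Mn]$. State $s$ appends to its observation the image of $(s,I)$, where $I\in[n]$ is fresh and uniform. The policies in $\Pi$ ignore the tag. Distinct states now have disjoint observation sets.

With probability at least $19/20$, no index $I$ repeats within a level. Given this event, each new tag is uniform among the unused ones, whatever the hidden state. The learner could have generated such tags itself, so (2) holds conditionally. Hence $\mathbb P[E]\le1/20+3k(T+1)B^{1-k}$.

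**Conclusion.** The optimal value is $1/2$. If generation 0 makes a mistake in lock 1, its balance falls below $1/4$. Under a $1/20$-optimal policy, this event has probability at most $1/5$. Generation 0 has probability at least $1/2$, so such a policy achieves $E$ with probability at least $3/10$.

A learner as in the statement thus has $\mathbb P[E]\ge3/20$, which gives
$$T+1\ge\frac{B^{k-1}}{30k}\ge\frac{B^{\sqrt{2H/\lambda}}}{30HB^4}\ge\gamma^4\exp\sqrt{2H\log K\log B}.\qquad∎$$

## B The Full Analysis of Algorithm 2

We use one form of Bernstein's inequality repeatedly. Let $\bar X$ be the average of $n$ independent copies of $X\in[0,U]$, and let $\xi\in(0,1/2]$. With probability at least $1-2e^{-\ell}$,
$$|\bar X-\mathbb EX|\le\sqrt{\frac{2U\ell\,\mathbb EX}{n}}+\frac{2U\ell}{3n}\le\xi\,\mathbb EX+\frac{U\ell}{\xi n}.\tag{3}$$
Each subroutine uses fresh episodes, so the following lemmas apply conditionally on everything before the call.

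**Lemma 1** (*One walk*). *Let $\alpha$ be the probability that Walk$(p)$ raises an alarm. For each $\pi\in\mathcal L$, the value of $Z(\pi)$ when the walk stops satisfies*
$$0\le Z(\pi)\le21C,\qquad 0\le V(p,\pi)-\mathbb EZ(\pi)\le42CK\alpha.$$

*Proof.* Since $\hat P(a,\pi)/\nu(a)\le w$, we always have $W(\pi)\le S$. Updates occur only when $S\le21C$, so $W(\pi)\le21C$ throughout.

Let $\bar r(q,a)$ be the essential supremum of $r(a)$ under $D_q$. Rewards along a fixed path are independent and sum to at most 1, so the values $\bar r$ along any path also sum to at most 1. Since $\hat R(a,\pi)\le\bar r(q,a)\hat P(a,\pi)$, each increment of $Z(\pi)$ is at most $\bar r(q,a)$ times the updated weight. This proves the first claim.

For the second, consider $Y=Z(\pi)+W(\pi)V(q,\pi)$ at the start of an iteration, and let
$$X=\sum_a\big[\hat R(a,\pi)+\hat P(a,\pi)V(q\circ a,\pi)\big]\in[0,2K]$$
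be computed from that iteration's probe. If the probe raises no alarm, averaging over $a\sim\nu$ shows that the next value of $Y$ has conditional mean $Z(\pi)+W(\pi)X$. Actions with $\nu(a)=0$ contribute nothing to $X$. If the probe raises an alarm, define the final value of $Y$ to be $Z(\pi)+W(\pi)X$.

By (1), $X$ has conditional mean $V(q,\pi)$. So $Y$ is a martingale, starting at $V(p,\pi)$. Its final value is $Z(\pi)$ if there is no alarm, and lies between $Z(\pi)$ and $Z(\pi)+42CK$ otherwise. ∎

**Lemma 2** (*Evaluation*). *Let $\zeta\in(0,1]$. With probability at least $1-2Ne^{-\ell}$, Evaluate$(p,\zeta)$ either raises an alarm or satisfies $|\hat V(p,\pi)-V(p,\pi)|\le\zeta$ for all $\pi\in\mathcal L$. In the latter case, if $\pi^\star\in\mathcal L$, then $|\hat v(p)-V^\star(p)|\le\zeta$.*

*Proof.* If $\alpha>\zeta/(84CK)$, the probability of seeing no alarm is at most $e^{-\ell}$. Otherwise Lemma 1 bounds the bias by $\zeta/2$. Inequality (3), with $U=21C$, $\xi=\zeta/4$ and $\mathbb EZ(\pi)\le1$, bounds the deviation by $\zeta/2$. Take a union bound over $\mathcal L$. The last claim holds because $\max_{\pi\in\mathcal L}V(p,\pi)=V^\star(p)\le1$. ∎

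**Lemma 3** (*Training*). *Suppose $\pi^\star\in\mathcal L$ and $|\hat v(q\circ a)-V^\star(q\circ a)|\le\eta$ for all $a$. With probability at least $1-2Ne^{-\ell}$, Train$(q)$ retains $\pi^\star$, and afterwards*
$$\sum_a\max_{\pi\in\mathcal L}P_q(a,\pi)\le\kappa_\gamma(q)+\frac1H.\tag{4}$$

*Proof.* Let $J(\pi)=\mathbb E_{x\sim D_q}[Q^\star_q(x,\pi(x))+b(\pi(x))]$. Then $|\mathbb E\hat J(\pi)-J(\pi)|\le\eta$. The estimate $\hat J(\pi)$ is a sum of $Kn_{\rm train}$ independent terms in $[0,3/n_{\rm train}]$. Hoeffding's inequality and a union bound give $|\hat J(\pi)-J(\pi)|\le2\eta$ for all $\pi$, with the stated probability.

The policy $\pi^\star$ maximizes $J$, so it is retained. Every retained $\pi$ satisfies
$$\mathbb E_{x\sim D_q}G_q(x,\pi(x))=J(\pi^\star)-J(\pi)\le8\eta.$$
By Markov's inequality, it chooses an action of gap at least $\gamma$ with probability at most $8\eta/\gamma=1/(KH)$. Hence
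$$P_q(a,\pi)\le\mathbb P_{x\sim D_q}[G_q(x,a)<\gamma]+\frac1{KH}.$$
The right side does not depend on $\pi$. Summing over $a$ gives (4). ∎

Call a state *trained* once (4) has been established for it. This is a property of the state, whichever path reaches it, and it persists as $\mathcal L$ shrinks.

Call a probe in a walk *accurate* if, for all $a$ and $\pi$,
$$\hat P(a,\pi)\le(1+1/H)P_q(a,\pi)+1/(KH).$$
By (3) with $U=1$ and $\xi=1/H$, this fails with probability at most $2KNe^{-\ell}$.

**Lemma 4** (*Alarms*). *If all probes in a walk are accurate and the walk raises an alarm, then its list contains a path to an untrained state.*

*Proof.* At a trained state, (4) and $\kappa_\gamma\ge1$ give
$$w\le(1+1/H)\big(\kappa_\gamma(q)+1/H\big)+1/H\le(1+1/H)^3\kappa_\gamma(q).$$
If every probed state were trained, we would have $S\le e^3C_\gamma<21C$. ∎

**Proof of Theorem 2.** We first count episodes. Each time Step 2 replaces $\mathcal P$, the shortest path in the list becomes strictly longer. Lists contain only paths of length less than $H$, so Step 2 runs at most $H$ times per round. Each run makes at most $HK$ evaluations. In total there are:

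- $O(MH^3K)$ evaluations at accuracy $\eta$, each with $O(CK^2H^2\ell/\gamma^2)$ walks;
- $O(MH)$ evaluations at accuracy $\epsilon/2$, each with $O(CK\ell/\epsilon^2)$ walks;
- $O(MH^2)$ training calls, each with $O(K^4H^2\ell/\gamma^2)$ episodes.

A walk uses at most $HKn_{\rm probe}=O(K^2H^3\ell)$ episodes. Multiplying gives the stated bound, which holds on every execution.

The number of probes and evaluations is at most $\ell$ times a polynomial in $C,M,K,H,1/\gamma,1/\epsilon$. For $c$ large enough, a union bound over the first failure shows the following with probability at least $1-\delta$: all probes in walks are accurate, and the conclusions of Lemmas 2 and 3 hold at every call. The hypotheses of Lemma 3 hold inductively, since $\pi^\star$ is never removed and Step 3 follows a run of Step 2 without alarms.

On this event, consider a round that does not output a policy. The set $\mathcal L$ is unchanged until Step 3, and the list used there came from an alarm in this round. By Lemma 4, the round trains a new state. There are at most $MH$ states, so some round outputs a policy. By Lemma 2 with $\zeta=\epsilon/2$, that policy is $\epsilon$-optimal. ∎

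## C Proof of Theorem 3

We can no longer return to a chosen state, so we train on state distributions instead. Errors now grow by a polynomial factor each time they are passed backward. We therefore pass them only between blocks of levels, and use importance weighting within each block.

**Parameters.** Let
$$A=\frac{100MH}\gamma,\qquad k=\left\lceil\sqrt{\frac{2H\log K}{\log A}}\,\right\rceil,\qquad\tau_j=\frac{\epsilon}{5H}A^{1-j}.$$
Divide the levels into at most $k$ consecutive blocks, where block $j$ has length $L_j\le\lceil(k-j+1)\log A/\log K\rceil$. These upper limits sum to at least $H$, and $K^{L_j}\le KA^{k-j+1}$. In this appendix, set
$$R=\Big\lceil MH\Big(1+\log_2\frac M{\tau_k}\Big)\Big\rceil,\quad \ell=\log\frac{2HN^3(k+1)(R+1)}\delta,\quad n=\Big\lceil\frac{320KHA^{k+1}\ell}{\gamma\epsilon}\Big\rceil.$$

**The algorithm.** Start with $\mathcal L=\Pi$ and run at most $R+1$ rounds. In each round, fix any $\hat\pi\in\mathcal L$ and proceed as follows.

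1. Run $\hat\pi$ for $n$ episodes. Estimate $\Delta_t(g)=\mathbb P_{\hat\pi}[g(x_t)\ne\hat\pi(x_t)]$ for all levels $t$ and all $g\in\mathcal L$. If every estimate is at most $3\tau_1$, output $\hat\pi$. Otherwise choose a violating $t$ and set $(\mu,h)=(\hat\pi,t)$.

2. Let $j$ be the block containing $h$, and let $h'$ be its last level. Collect $n$ episodes that follow $\mu$ before level $h$, act uniformly on levels $h,\dots,h'$, and follow $\hat\pi$ afterwards. For $\pi,g\in\mathcal L$, let $\mu_{\pi,g}$ be the policy that follows $\mu$ before $h$, $\pi$ at $h$, $g$ on $h+1,\dots,h'$, and $\hat\pi$ afterwards. By importance weighting, estimate the following for all $\pi,\pi',g\in\mathcal L$ and $t>h'$:
$$\Delta_t(\pi,g)=\mathbb P_{\mu_{\pi,g}}[g(x_t)\ne\hat\pi(x_t)],$$
$$J(\pi,\pi',g)=\mathbb E_{\mu_{\pi,g}}\Big[\mathbf 1[\pi(x_h)\ne\pi'(x_h)]\Big(b(a_h)+\sum_{i\ge h}r_i(a_i)\Big)\Big].$$
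If some $\hat\Delta_t(\pi,g)>3\tau_{j+1}$, set $(\mu,h)=(\mu_{\pi,g},t)$ and repeat this step.

3. Let $\hat J(\pi,\pi')=\max_{g\in\mathcal L}\hat J(\pi,\pi',g)$. Simultaneously remove every $\pi$ for which some $\pi'\in\mathcal L$ has $\hat J(\pi',\pi)-\hat J(\pi,\pi')>10H\tau_{j+1}$. We say that the round *trains on* $(\mu,h)$.

Each repetition of Step 2 moves to a later block, so the algorithm uses at most $(R+1)(k+1)n$ episodes. Since $A^{k+1}\le A^2\exp\sqrt{2H\log K\log A}$, this is the claimed bound.

**Concentration.** Regard Step 1 as block $j=0$. Each estimate in block $j$ is an average of variables in $[0,2KA^{k-j+1}]$. By (3) with $\xi=\gamma/32$ and a union bound, with probability at least $1-\delta$ every estimate $\hat z$ of a quantity $z$ satisfies
$$|\hat z-z|\le\gamma z/32+\tau_{j+1}.\tag{5}$$
We work on this event. A disagreement probability $\Delta_t$ that violates its test is then at least $\tau_{j+1}$, and one that passes is at most $5\tau_{j+1}$.

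**Lemma 5.** *Suppose $\pi^\star\in\mathcal L$ and a round trains on $(\mu,h)$ in block $j$. Then $\pi^\star$ survives, and any two survivors satisfy*
$$d(\pi,\pi'):=\mathbb P_\mu[\pi(x_h)\ne\pi'(x_h)]\le\frac{\tau_j}{2M}.$$

*Proof.* Write $\tau=\tau_{j+1}$ and
$$J^\star(\pi,\pi')=\mathbb E_\mu\Big[\mathbf 1[\pi(x_h)\ne\pi'(x_h)]\big(Q^\star_{s_h}(x_h,\pi(x_h))+b(\pi(x_h))\big)\Big].$$
No continuation beats the optimal one, so $J(\pi,\pi',g)\le J^\star(\pi,\pi')$ for every $g$. The policy $\mu_{\pi,\pi^\star}$ agrees with $\pi^\star$ at all levels after $h$, except with probability at most $\sum_{t>h'}\Delta_t(\pi,\pi^\star)\le5(H-1)\tau$. Thus $J(\pi,\pi',\pi^\star)\ge J^\star(\pi,\pi')-5(H-1)\tau$. Since $J(\pi,\pi',g)\le2d(\pi,\pi')$, inequality (5) gives
$$|\hat J(\pi,\pi')-J^\star(\pi,\pi')|\le\gamma\,d(\pi,\pi')/16+5H\tau.$$

Because $C_\gamma=1$, we have $J^\star(\pi^\star,\pi)-J^\star(\pi,\pi^\star)\ge\gamma\,d(\pi,\pi^\star)$. Therefore
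$$\hat J(\pi^\star,\pi)-\hat J(\pi,\pi^\star)\ge\tfrac78\gamma\,d(\pi,\pi^\star)-10H\tau.$$
The right side is at least $-10H\tau$, so no policy eliminates $\pi^\star$. If $\pi$ survives, the left side is at most $10H\tau$, so $d(\pi,\pi^\star)\le23H\tau/\gamma$. By the triangle inequality, two survivors disagree with probability at most $46H\tau/\gamma\le\tau_j/(2M)$. ∎

**Termination.** Fix a level $h$ in block $j$. Let $\mu_1,\mu_2,\dots$ be the policies trained on at this level, in order, and let $d_i$ be the law of $s_h$ under $\mu_i$.

The pair $(\mu_i,h)$ was selected by a violation in an earlier block. So two policies in the current $\mathcal L$ disagree under $d_i$ with probability at least $\tau_j$. Let $\phi(s)\le1$ be their disagreement probability under $D_s$. Some state $s$ has $d_i(s)\phi(s)\ge\tau_j/M$. Both policies survived all earlier rounds, so Lemma 5 gives $d_{i'}(s)\phi(s)\le\tau_j/(2M)$ for every $i'<i$. Hence
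$$d_i(s)\ge\tau_j/M\qquad\text{and}\qquad d_i(s)\ge2d_{i'}(s)\ \text{ for all }i'<i.$$
A given state can play this role at most $1+\log_2(M/\tau_j)$ times. Summing over states and levels, at most $R$ rounds end in training, so some round outputs its $\hat\pi$.

In that round $\pi^\star\in\mathcal L$ and every test in Step 1 passes. The trajectories of $\hat\pi$ and $\pi^\star$ can therefore be coupled to coincide except with probability $\sum_t\Delta_t(\pi^\star)\le5H\tau_1=\epsilon$. So $\hat\pi$ is $\epsilon$-optimal. ∎

## References

[1] A. Krishnamurthy, A. Agarwal, J. Langford. PAC reinforcement learning with rich observations. *NeurIPS*, 2016.

[2] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.

[3] C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. On oracle-efficient PAC RL with rich observations. *NeurIPS*, 2018.

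[4] S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.

[5] C. Dann, Y. Mansour, M. Mohri, A. Sekhari, K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

[6] Z. Jia, G. Li, A. Rakhlin, A. Sekhari, N. Srebro. When is agnostic reinforcement learning statistically tractable? *NeurIPS*, 2023.

[7] Gaoyuan Li, Y. Liang, H. Shan, X. Wang, Z. Chen, J. Xin. When is online policy learning sample-efficient? A minimax characterization and sharp thresholds for spanning capacity. arXiv:2612.24588, 2026.

[8] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

[9] Gene Li. The sample complexity of policy learning with mu-resets. arXiv:2608.07772, 2026.

[10] A. Farahmand. Action-gap phenomenon in reinforcement learning. *NeurIPS*, 2011.

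[11] J.-F. Hren, R. Munos. Optimistic planning of deterministic systems. *EWRL*, 2008.

[12] J.-B. Grill, M. Valko, R. Munos. Blazing the trails before beating the path: Sample-efficient Monte-Carlo planning. *NeurIPS*, 2016.

[13] S. Du, Y. Luo, R. Wang, H. Zhang. Provably efficient Q-learning with function approximation via distribution shift error checking oracle. *NeurIPS*, 2019.

[14] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.

[15] D. Precup, R. Sutton, S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

[16] Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

[17] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The role of coverage in online reinforcement learning. *ICLR*, 2023.

[18] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
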